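# Data-based rules for unrolling an isometric image of a convex set and for tuning ISOMAP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ points lie within distance $\sigma$ of a $C^2$ isometric image of a convex body of known dimension $d$. ISOMAP recovers their intrinsic coordinates only if its neighborhood radius is well chosen. We describe a rule that uses no radius and no input other than the data and $d$. It solves $O(\log n)$ semidefinite programs and selects one solution by checking its convexity. For a nondegenerate sample with small $m$ and $\sigma$, its error is $O(m^2+\sigma\log^c n)$, where $m$ is the largest distance from the midpoint of two true coordinate vectors to the nearest one. The bound holds for arbitrary designs, is free of the ambient dimension, and is optimal in the worst case up to the logarithm. For noiseless data we deduce a data-based radius for ISOMAP whose graph distances have at most $1+o(1)$ times the distortion of the best radius, almost surely, for every sampling distribution with full support. On nonconvex Lipschitz domains, coordinates can still be recovered from noiseless data without tuning, but geodesic distances cannot be estimated consistently for all distributions.

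**MSC 2020 subject classifications:** Primary 62R30; secondary 62G05, 90C22.

**Keywords and phrases:** Manifold learning, ISOMAP, convexity, oracle inequality, semidefinite programming, discernibility.

## 1. Introduction

Let $Z=(z_1,\dots,z_n)$ be unknown points of a compact domain $\Omega\subset\mathbb R^d$. We observe

$$X_i=u(z_i)+\xi_i\in\mathbb R^D,\qquad \|\xi_i\|\le\sigma ,$$

where $u$ is an unknown embedding that preserves the length of curves. The task is to recover $Z$. The error of an estimate $Y=(Y_1,\dots,Y_n)$ is

$$\mathcal E(Y,Z)=\min_{g}\max_i\|Y_i-g(z_i)\|,$$

where $g$ ranges over the Euclidean isometries of $\mathbb R^d$. Throughout, $\rho_{ij}=\|X_i-X_j\|$.

ISOMAP (Tenenbaum, de Silva and Langford (2000)) is designed for convex $\Omega$. It joins $i$ and $j$ by an edge of length $\rho_{ij}$ when $\rho_{ij}\le\epsilon$, computes the shortest-path distances $d_\epsilon(i,j)$, and applies classical scaling to them. A small radius forces detours and a large one creates short circuits. Heuristic choices of $\epsilon$ have been discussed since Balasubramanian and Schwartz (2002); see, for example, Samko, Marshall and Rosin (2006). Arias-Castro and Chau (2022) tune embedding methods by minimizing a stress.

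Delicado, Hernández and Lugosi (2014) were led by this problem to study decision rules for the convexity of a support. Their statistic averages a power of the distance from the midpoint of two observations to the nearest observation. They proposed, as a heuristic, to select the radius whose output looks most convex. We use the maximal version of their statistic, the *midpoint defect*

$$m(W)=\max_{i,j}\min_k\Big\|w_k-\frac{w_i+w_j}2\Big\|$$

of a configuration $W=(w_1,\dots,w_n)$. Related convexity defects were introduced by Attali, Lieutier and Salinas (2013). Divol (2021) used them to select a scale for estimating a manifold without boundary, under densities bounded above and below.

Existing guarantees are stated in terms of the covering radius $H=\max_{z\in\Omega}\min_i\|z-z_i\|$. For convex $\Omega$ one has $m(Z)\le H$. Improving on Bernstein et al. (2000), Arias-Castro, Javanmard and Pelletier (2020) showed that ISOMAP has error $O(H)$ when $\epsilon$ is of order $\sqrt H$. For noiseless data, Arias-Castro and Chau (2020) obtained $O(H^2)$ and proved this optimal in the worst case over designs. They use either a nonconstructive interpolating surface of nearly maximal reach or a mesh, and both constructions refer to $H$. Aamari, Berenfeld and Levrard (2023) treat geodesic distances on smoother manifolds, with densities bounded above and below. We know of no earlier rule that provably competes with the best radius of ISOMAP for every sampling distribution.

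In Section 2 we replace the neighborhood graph by a semidefinite program that constrains all pairs of points at once. For noiseless data it has no parameter and its error is $O(m(Z)^2)$. We also prove a rigorous form of the heuristic of Delicado, Hernández and Lugosi: a nondegenerate output that satisfies the constraints and is nearly convex must be nearly correct. This certificate lets the rule adapt to an unknown noise level.

Section 3 treats nonconvex Lipschitz domains. The same program has error $O(H^2)$ for noiseless data. In contrast, no method estimates geodesic distances consistently for all bounded densities once such domains are allowed.

In Section 4 we return to ISOMAP, with convex $\Omega$ and noiseless data. We give a radius whose distortion is asymptotically that of the best radius, along every dense sequence of design points. The models for this statement are the theorems of Stone (1984) and Devroye and Lugosi (1996) on bandwidth selection in density estimation.

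## 2. A rule for unrolling the data without a neighborhood radius

**Assumption 1.** The set $\Omega$ is the closure of a bounded connected open set with Lipschitz boundary. The map $u$ is $C^2$ near $\Omega$, is injective on $\Omega$, and satisfies $Du^TDu=I_d$ on $\Omega$.

Let $\kappa$ be the maximum over $\Omega$ of the operator norm of $D^2u$. Let $d_\Omega$ be the shortest-path distance in $\Omega$, which is also the geodesic distance on $u(\Omega)$. Put

$$\lambda=\sup_{z\ne z'}\frac{d_\Omega(z,z')}{\|u(z)-u(z')\|}.$$

This is finite, because $d_\Omega$ is comparable to the Euclidean distance and $u$ is bi-Lipschitz on $\Omega$. The rule knows none of $\kappa$, $\lambda$, $\sigma$ and $m(Z)$.

The basic idea is that projection onto a tangent space reproduces intrinsic coordinates up to a cubic error. A cubic bound is stringent for close pairs and weak for distant ones. It can therefore be imposed on all pairs, with no decision about which are neighbors.

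Let $b\ge1$, $t\in[0,1]$ and $N\ge d$. A *$(b,t)$-unrolling* in $\mathbb R^N$ consists of vectors $\Phi_i\in\mathbb R^N$ and $N\times D$ matrices $G_i$ such that, for all $i,j$,

$$G_i^TG_i\preceq I_D,\qquad \operatorname{tr}(G_i^TG_i)\le d,\tag{1}$$

$$\rho_{ij}^2-\|G_i(X_j-X_i)\|^2\le b\,(\rho_{ij}+t)^4,\tag{2}$$

$$\|\Phi_j-\Phi_i-G_i(X_j-X_i)\|^2\le b\,(\rho_{ij}+t)^6.\tag{3}$$

We call it *regular* if $N=d$, the convex hull of the $\Phi_i$ has diameter at most $b$ and contains a ball of radius $1/b$, and

$$\rho_{ij}\le b\,(\|\Phi_i-\Phi_j\|+t)\quad\text{for all } i,j.\tag{4}$$

Both notions are preserved when $b$ or $t$ is increased.

Conditions (1)–(3) are linear or semidefinite in $b$ and in the Gram matrix of the $\Phi_i$ and the columns of the $G_i$. With $N=n(D+1)$, minimizing $b$ is therefore a semidefinite program of polynomial size. After the normalization $\Phi_1=0$, the minimum is attained by compactness.

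The ingredients have separate origins. Gram matrices are used in this way in maximum variance unfolding (Weinberger and Saul (2006)). Local linear charts are aligned by Zhang and Zha (2004) and, through a semidefinite relaxation, by Chaudhury, Khoo and Singer (2015). Condition (1) is the usual convex relaxation of a rank-$d$ projection. Condition (2) mimics Federer's (1959) description of the reach, and (3) is a compatibility condition in the style of Whitney (1934).

**The rule.** For a given $t$, take any minimizer $(\Phi_i,G_i)$. Let the rows of the $d\times N$ matrix $\Pi$ be $d$ leading left singular vectors of $G_1$, and put

$$Y_i^t=\Pi\Phi_i .$$

Let $b_t\in[1,\infty]$ be the least $b$ for which $(Y^t_i,\Pi G_i)$ is a regular $(b,t)$-unrolling. The final estimate is $\widehat Y=Y^{\hat t}$, where $\hat t$ minimizes the score

$$e^{b_t}\big(m(Y^t)+t\big)^2\qquad\text{over } t\in\{2^{-k}:0\le k\le\log_2n\}.\tag{5}$$

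**Theorem 1.** *Suppose that Assumption 1 holds, that $\Omega$ is convex, that the convex hull of $Z$ contains a ball of radius $a$, and that $\sigma\le\min(1,a/2)$. Write $m=m(Z)$. There are an absolute constant $c$ and a constant $C$, depending only on $d,\kappa,\lambda,a$ and the diameter of $\Omega$, with the following properties.*

*(i) For every $t\in[\sqrt\sigma,1]$, one has $\mathcal E(Y^t,Z)\le C(m^2+t^2)$. If $\sigma=0$, then also*

$$\big|\,\|Y^0_i-Y^0_j\|-\|z_i-z_j\|\,\big|\le Cm^2\|z_i-z_j\|\quad\text{for all } i,j .$$

*(ii) If $m+\sigma\le1/C$, then*

$$\mathcal E(\widehat Y,Z)\le C\,(m^2+\sigma\log^cn).$$

The theorem is deterministic, and the $\xi_i$ may be chosen by an adversary.

**Remark 1.** Neither $m^2$ nor $\sigma$ can be improved in the worst case. The first fact is due to Arias-Castro and Chau (2020), and a short example shows it. The grid of spacing $1/k$ in $[0,1]^d\times\{0\}$ also lies on the cylinder over the graph of $x\mapsto k^{-2}\sin(\pi kx)$, whose curvature is bounded. The two sets of intrinsic coordinates differ by a dilation of one axis by a factor $1+\Theta(k^{-2})$, and both have midpoint defect of order $1/k$. For the second fact, noiseless points on a half-cylinder of radius $1+\sigma$ are also noisy points on a half-cylinder of radius $1$.

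The theorem follows from two propositions. The first says that the truth satisfies the constraints. Put $J_i=Du(z_i)$ and $z_i^*=z_i+J_i^T\xi_i$.

We often use the following observation. If each point of a configuration moves by at most $s$, its midpoint defect changes by at most $2s$. The inradius of its convex hull decreases by at most $s$, as one sees by comparing support functions.

**Proposition 1** (Feasibility of the truth). *Under Assumption 1, with $\sigma\le1$, the family $(z_i^*,J_i^T)$ is a $(b_0,\sqrt\sigma)$-unrolling for some $b_0$ depending only on $\kappa$ and $\lambda$. Suppose also that the convex hull of $Z$ lies in $\Omega$ and contains a ball of radius $a\ge2\sigma$. Then this unrolling is regular, with $b_0$ depending also on $a$ and the diameter of $\Omega$.*

**Proof.** The array $\langle\partial_k\partial_lu,\partial_pu\rangle$ is symmetric in $(k,l)$. Differentiating $Du^TDu=I$ shows that it is antisymmetric in $(l,p)$. Hence it vanishes on $\Omega$.

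Let $\gamma$ be a unit-speed shortest path in $\Omega$ from $z_i$ to $z_j$, of length $\ell$, and put $J(s)=Du(\gamma(s))$. Then $\|J(s)-J_i\|\le\kappa s$ and $J(s)^TJ'(s)=0$. It follows that

$$\|J_i^TJ'(s)\|=\|(J_i-J(s))^TJ'(s)\|\le\kappa^2s,\qquad \|J_i^TJ(s)-I\|\le\kappa^2s^2/2 .$$

Since $u(z_j)-u(z_i)=\int_0^\ell J(s)\gamma'(s)\,ds$, we obtain

$$\|(I-J_iJ_i^T)(X_j-X_i)\|\le\frac{\kappa\ell^2}2+2\sigma,$$

$$\|z_j^*-z_i^*-J_i^T(X_j-X_i)\|\le\frac{\kappa^2\ell^3}6+\|(J_j-J_i)^T\xi_j\|\le\frac{\kappa^2\ell^3}6+\kappa\ell\sigma .$$

As $\ell\le\lambda(\rho_{ij}+2\sigma)$, these bounds give (2) and (3) with $t=\sqrt\sigma$. Condition (1) holds because $J_iJ_i^T$ is a projection of rank $d$.

Under the additional hypotheses, $\rho_{ij}\le\|z_i-z_j\|+2\sigma\le\|z_i^*-z_j^*\|+4\sigma$. The convex hull of the $z_i^*$ has bounded diameter and contains a ball of radius $a/2$. This proves regularity. $\square$

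The second proposition is the main step. It says that a regular, nearly convex unrolling nearly determines every other unrolling, in any dimension. No manifold appears in it, so the truth and the estimate may exchange roles.

**Proposition 2** (Rigidity of nearly convex unrollings). *Let $(w_i,P_i)$ be a regular $(b,t)$-unrolling, and let $(\Phi_i,G_i)$ be any $(b,t)$-unrolling of the same data in $\mathbb R^N$. Put $W=(w_i)$ and $\delta_{ij}=\|w_i-w_j\|$. The following holds with $C=c_1b^{c}$, where $c_1$ depends only on $d$ and $c$ is absolute.*

*The $(d+1)$st singular value of each $G_i$ is at most $C(m(W)+t)$.*

*Moreover, let $\Pi$ be any $d\times N$ matrix with orthonormal rows. Put $\Pi^\perp=I-\Pi^T\Pi$ and $Y_i=\Pi\Phi_i$, and let*

$$r\ge m(W)+t+\min_i\|\Pi^\perp G_i\|.$$

*Then there are an orthogonal matrix $R$ and a vector $v$ such that, for all $i,j$,*

- *(a)* $\|\Pi^\perp G_i\|\le Cr$;
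- *(b)* $\big|\,\|Y_i-Y_j\|-\delta_{ij}\big|\le Cr^2(\delta_{ij}+t)$;
- *(c)* $\|Y_i-Rw_i-v\|\le Cr^2$;
- *(d)* $\|Y_j-Y_i-R(w_j-w_i)\|\le Cr^{3/2}(\delta_{ij}+t)$.

**Proof.** All constants in this proof, including those in $O(\cdot)$, have the form $c_1b^c$.

By regularity, $\delta_{ij}\le b$ and $\rho_{ij}+t\le C(\delta_{ij}+t)$. We may thus replace $\rho_{ij}$ by $\delta_{ij}$ on the right of (2) and (3), at the price of a constant. In particular $\|\Phi_j-\Phi_i\|\le C(\delta_{ij}+t)$, so all assertions are trivial when $r\ge1/C$. We assume that $r$ is smaller. Steps 1 and 2 use only that $r\ge m(W)+t$.

*Step 1: local linear approximation.* By Lemma 3 in the appendix, for each $i$ there are points $w_{p_0},\dots,w_{p_d}$ within $Cr$ of $w_i$ such that the matrix $M$ with columns $w_{p_k}-w_{p_0}$ satisfies $\|M^{-1}\|\le C/r$. We call these points the *frame at $i$*. Let $M_X$ have columns $X_{p_k}-X_{p_0}$, and define

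$$U_i=M_XM^{-1},\qquad T_i=G_iU_i .$$

We drop the index $i$ from matrices for the rest of this step. Applied to the frame, (3) gives $PU=I+O(r^2)$, and (2) gives

$$\|(I-P^TP)^{1/2}U\|+\|(I-G^TG)^{1/2}U\|\le Cr .$$

Consequently

$$U^TU=I+O(r^2),\qquad T^TT=I+O(r^2).\tag{6}$$

Let $E=U(U^TU)^{-1}U^T$ be the projection onto the range of $U$. By (6), the squared Frobenius norms of $GE$ and $PE$ are both $d+O(r^2)$. The trace bound in (1) then gives

$$\|G(I-E)\|+\|P(I-E)\|\le Cr .\tag{7}$$

Since $GE$ has rank $d$, taking $r=m(W)+t$ proves the assertion about singular values.

Next,

$$P^TP-E=P^TP(I-E)-(I-P^TP)E=O(r).$$

Together with (2), this yields

$$\|(I-E)(X_j-X_i)\|\le C(\delta_{ij}+t)^2+Cr(\delta_{ij}+t).$$

Also $(G-TP)U=T(I-PU)=O(r^2)$, so $(G-TP)E=O(r^2)$, while $(G-TP)(I-E)=O(r)$ by (7). Hence

$$\|(G-TP)(X_j-X_i)\|\le Cr^2(\delta_{ij}+t)+Cr(\delta_{ij}+t)^2 .$$

Using (3) for both unrollings, we conclude that, for all $i,j$,

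$$\|\Phi_j-\Phi_i-T_i(w_j-w_i)\|\le C(\delta_{ij}+t)(\delta_{ij}+r)^2.\tag{8}$$

*Step 2: integration along a segment.* Suppose that $\delta_{ij}\le(4d+1)r$. Apply (8) to the frame at $i$, once with base point $i$ and once with base point $j$. This gives $(T_i-T_j)M=O(r^3)$, and so

$$\|T_i-T_j\|\le Cr^2.\tag{9}$$

Now let $\delta_{ij}>r$ and $L=\lceil\delta_{ij}/r\rceil$. Take equally spaced points $x_0=w_i,\dots,x_L=w_j$ on the segment between $w_i$ and $w_j$. By Lemma 2 there are indices $i_k$ with $\|w_{i_k}-x_k\|\le2dr$, where we choose $i_0=i$ and $i_L=j$. Put

$$F_k=\Phi_{i_k}+T_{i_k}(x_k-w_{i_k}).$$

By (8) and (9),

$$F_{k+1}-F_k=T_{i_k}(x_{k+1}-x_k)+O(r^3).$$

Summing this relation, and also summing (9), along the chain gives

$$\Phi_j-\Phi_i=\overline T_{ij}(w_j-w_i)+O\big(r^2(\delta_{ij}+t)\big),\qquad \|T_i-T_j\|\le Cr(\delta_{ij}+r),\tag{10}$$

where $\overline T_{ij}=L^{-1}\sum_{k<L}T_{i_k}$. For $\delta_{ij}\le r$, (10) holds with $\overline T_{ij}=T_i$, directly by (8) and (9).

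The matrices $T_k$ may thus drift by $O(r)$ across the configuration. This affects lengths only to second order, because

$$\overline T_{ij}^T\overline T_{ij}=\frac1L\sum_{k<L}T_{i_k}^TT_{i_k}-\frac1L\sum_{k<L}(T_{i_k}-\overline T_{ij})^T(T_{i_k}-\overline T_{ij})=I+O(r^2).\tag{11}$$

*Step 3: projection.* By the choice of $r$, we have $\Pi^\perp T_i=O(r)$ for some $i$. By (10), this holds for all $i$. Since

$$G_i=T_i(U_i^TU_i)^{-1}U_i^T+G_i(I-E_i),$$

(a) follows from (7). Moreover $\Pi^\perp\overline T_{ij}=O(r)$, so (11) shows that $(\Pi\overline T_{ij})^T\Pi\overline T_{ij}=I+O(r^2)$. Now (10) gives (b).

*Step 4: alignment.* Apply Lemma 3 with $s=1$ to obtain a frame with $\|M^{-1}\|\le C$. Translate both configurations so that $w_{p_0}=Y_{p_0}=0$. By (b) and polarization,

$$\langle Y_i,Y_j\rangle=\langle w_i,w_j\rangle+O(r^2)\quad\text{for all } i,j .$$

Let $A$ be the linear map with $Aw_{p_k}=Y_{p_k}$ for all $k$. Then $A^TA=I+O(r^2)$ and $A^TY_i=w_i+O(r^2)$. The orthogonal factor $R$ in the polar decomposition of $A$ satisfies $\|A-R\|\le Cr^2$. This proves (c).

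Finally, apply Lemma 3 at $w_i$ with $s=\sqrt r$. For two points $w_p,w_q$ of this frame, (10) gives $\overline T_{pq}=T_i+O(r^{3/2})$, and hence

$$Y_q-Y_p=\Pi T_i(w_q-w_p)+O(r^2).$$

By (c), the left side also equals $R(w_q-w_p)+O(r^2)$. Therefore $\|\Pi T_i-R\|\le Cr^{3/2}$ for every $i$, and (10) gives (d). $\square$

Letting an estimate play the role of $W$ gives the certificate announced in the introduction. It does not assume that $\Omega$ is convex.

**Corollary 1.** *Under Assumption 1, with $\sigma\le1$, every regular $(b,t)$-unrolling with points $Y=(Y_i)$, however obtained, satisfies*

$$\mathcal E(Y,Z)\le C\,b^c\big((m(Y)+t)^2+\sigma\big),$$

*where $c$ is absolute and $C$ depends only on $d,\kappa,\lambda$.*

**Proof.** Apply Proposition 2(c) with $W=Y$, with the unrolling $(z_i^*,J_i^T)$ of Proposition 1, and with $\Pi=I_d$. The common parameters are $\max(b,b_0)$ and $\max(t,\sqrt\sigma)$. It remains to note that $\|z_i^*-z_i\|\le\sigma$. $\square$

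**Proof of Theorem 1.** Let $t\ge\sqrt\sigma$. By Proposition 1, the value of the program is at most $b_0$. We may apply Proposition 2 with $W=(z_i^*)$ and with the minimizer. Its first assertion shows that the matrix $\Pi$ of the rule satisfies $\|\Pi^\perp G_1\|\le C(m+t)$. We can therefore take $r=C(m+t)$, and (b) and (c) prove (i).

For (ii), put $t_0=m+\sqrt\sigma$. By Lemma 2, $n$ balls of radius $2dm$ cover a segment of length $2a$, so $m\ge a/(2dn)$. Hence the grid in (5) contains a value $t$ with $t_0\le t\le Ct_0$.

We claim that $b_t\le C$ for this value. Conditions (1) and (3) survive multiplication by $\Pi$. By (a), the left side of (2) increases by at most $Ct^2\rho_{ij}^2\le C(\rho_{ij}+t)^4$. Since $t$ is small, (b) gives

$$\|Y_i^t-Y_j^t\|+t\ge\tfrac12\big(\|z_i^*-z_j^*\|+t\big),$$

which implies (4). Part (c) gives the conditions on the convex hull, and also $m(Y^t)\le Ct$. This proves the claim and bounds the score of $t$.

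It follows that

$$e^{b_{\hat t}}\big(m(\widehat Y)+\hat t\big)^2\le Ct_0^2 .$$

As $\hat t\ge1/n$, this implies $b_{\hat t}\le C\log n$. Corollary 1 now gives

$$\mathcal E(\widehat Y,Z)\le Cb_{\hat t}^{\,c}\big(e^{-b_{\hat t}}t_0^2+\sigma\big)\le C(m^2+\sigma\log^cn).\qquad\square$$

## 3. What can and cannot be done without convexity

Delicado, Hernández and Lugosi point out that their proposal does not apply to domains such as a disc with two holes. The program of Section 2 applies to them unchanged.

**Theorem 2.** *Under Assumption 1 there is a constant $C$, depending only on $\Omega,\kappa,\lambda$, such that*

$$\mathcal E(Y^t,Z)\le C(H^2+t^2)\qquad\text{whenever }\sqrt\sigma\le t\le1 .$$

**Proof.** The value of the program is bounded by Proposition 1, and hence so is the diameter of $Y^t$. We may therefore assume that $H+t$ is small.

A Lipschitz domain satisfies a uniform interior cone condition. By compactness and connectedness, there are thus $a>0$, an integer $L$ and a ball $K_0\subset\Omega$ with the following property. Each $z\in\Omega$ belongs to the last member of a chain $K_0,\dots,K_L$ of convex subsets of $\Omega$ in which consecutive members share a ball of radius $a$.

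Let $K$ be a member of such a chain. Shrink its ball of radius $a$ towards a given point of $K$ until the radius is $H$. This shows that every point of $K$ is within $CH$ of a sample point lying in $K$. The sample points in $K$ therefore have midpoint defect at most $CH$, and their convex hull contains a ball of radius $a/2$. Conditions (1)–(3) pass to subsamples, so Propositions 1 and 2 apply to these points.

In a member containing $z_1$, Proposition 2 gives $\|\Pi^\perp G_1\|\le C(H+t)$. Consecutive members share a sample point. Part (a) thus carries this bound to $K_0$, and from there along every chain, in at most $2L+2$ applications.

By (c), each member $K$ has an isometry $g_K$ with $\|Y_i^t-g_K(z_i)\|\le C(H+t)^2$ for all $z_i\in K$. The sample points shared by two consecutive members contain a frame with $\|M^{-1}\|\le C$. The two corresponding isometries therefore differ by at most $C(H+t)^2$ throughout $\Omega$. Hence $g_{K_0}$ serves for all sample points. $\square$

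This yields a version for manifolds of the decision rule of Delicado, Hernández and Lugosi.

**Corollary 2.** *Suppose that Assumption 1 holds, that $\sigma=0$, and that the $z_i$ are independent with a common density bounded away from zero on $\Omega$. Let $\tau_n\to0$ with $\tau_n(n/\log n)^{1/d}\to\infty$. The rule that declares $\Omega$ convex exactly when $m(Y^0)\le\tau_n$ makes finitely many errors, almost surely.*

**Proof.** By the cone condition, a ball of small radius $s$ centered in $\Omega$ has probability at least a constant times $s^d$. A union bound over a net and the Borel–Cantelli lemma give $H=O((\log n/n)^{1/d})$ almost surely. By Theorem 2, $m(Y^0)$ is within $CH$ of

$$\max_{z,z'\in\Omega}\operatorname{dist}\big((z+z')/2,\Omega\big).$$

This number vanishes if and only if the closed set $\Omega$ is convex. $\square$

Theorem 2 gives consistent coordinates from noiseless data for every distribution with support $\Omega$. Geodesic distances, which ISOMAP sets out to estimate, behave differently. The next proof adapts the non-discernibility argument of Delicado, Hernández and Lugosi (2014, Theorem 2).

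**Theorem 3.** *Let $d=D=2$, let $u$ be the identity, and let $\sigma=0$. There is no estimator $\hat d$ such that*

$$\max_{i,j}|\hat d_{ij}-d_\Omega(z_i,z_j)|\to0\quad\text{in probability}$$

*under independent sampling from every density bounded by $2$ whose support $\Omega$ is a simple polygon. In particular, no choice of the radius of ISOMAP has this property.*

**Proof.** Suppose that such an estimator exists. We construct recursively open intervals $I_k\subset(\frac12+2^{-k-5},\frac12+2^{-k-4})$, weights $\gamma_k\in(0,1]$, and sample sizes $1=n_0<n_1<\cdots$. Write $V_k=I_k\times[0,0.9)$.

Choose $I_k$ of length at most $2^{-k}/(kn_{k-1})$. Let $f_k$ be the density on $[0,1]^2$ that is proportional to $\gamma_l$ on $V_l$ for $l<k$, to $0$ on $V_k$, and to $1$ elsewhere. Its support is a square with a slit. In it, the geodesic distance from $(0.4,0.1)$ to $(0.6,0.1)$ exceeds the Euclidean distance by more than $1$. We can therefore choose $n_k$ so that, at this sample size, the event

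$$\Big\{\max_{i,j}(\hat d_{ij}-\rho_{ij})>1/2\Big\}$$

has probability at least $1-1/k$ under $f_k$. Then set $\gamma_k=1/(kn_k)$.

Let $f$ be proportional to $\gamma_k$ on every $V_k$ and to $1$ on the rest of the square. All normalizing constants exceed $0.9$, so all these densities are bounded by $2$. The total variation distance between $f$ and $f_k$ is at most

$$\frac1{0.9}\Big(\gamma_k+\sum_{l>k}|I_l|\Big)\le\frac3{kn_k}.$$

At sample size $n_k$, the event above thus has probability at least $1-4/k$ under $f$. But the support of $f$ is the whole square, where $d_\Omega(z_i,z_j)=\rho_{ij}$. This contradicts consistency for $f$. $\square$

## 4. An asymptotically optimal radius for ISOMAP

Theorem 1 can be used to tune any embedding method. Among finitely many candidate outputs, select the one closest to $\widehat Y$ in the distance $\mathcal E$. Under the conditions of Theorem 1(ii), the triangle inequality shows that its error exceeds that of the best candidate by at most $2C(m^2+\sigma\log^cn)$. For the graph distances of ISOMAP, the additive term can be removed.

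In this section $\Omega$ is convex, $\sigma=0$, repeated points are discarded, and $\delta_{ij}=\|z_i-z_j\|$. As in Bernstein et al. (2000), we measure relative error. The *distortion* of a radius is

$$\Lambda_n(\epsilon)=\max_{i\ne j}\Big|\log\frac{d_\epsilon(i,j)}{\delta_{ij}}\Big|,$$

which is infinite if the graph is disconnected.

**The rule.** If the data lie in a $d$-dimensional affine subspace, take the complete graph. Otherwise put $Y=Y^0$, $\hat m=m(Y)$ and $\theta_{ij}=(Y_j-Y_i)/\|Y_j-Y_i\|$, and proceed as follows.

1. For each $i\ne j$, find a pair $k\ne l$ minimizing
$$\|Y_k-Y_i\|+\big\|(Y_l-Y_k)/\sqrt{\hat m}-\theta_{ij}\big\|.$$
Use it to correct the chord $\rho_{ij}$ for curvature:
$$\tilde\rho_{ij}=\rho_{ij}+\big(\|Y_k-Y_l\|-\rho_{kl}\big)(\rho_{ij}/\rho_{kl})^3 .$$

2. Minimize $\tau$ over $\tau\ge0$ and $w_1,\dots,w_n\in\mathbb R^d$, subject to the linear constraints
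$$|\langle\theta_{ij},w_j-w_i\rangle-\tilde\rho_{ij}|\le\tau\,\rho_{ij}\big(1+(\rho_{ij}/\hat m)^3\big),\qquad i\ne j.\tag{12}$$
For a minimizer, put $\tilde\delta_{ij}=\langle\theta_{ij},w_j-w_i\rangle$.

3. Let $\hat\epsilon_n$ minimize $\max_{i\ne j}|\log(d_\epsilon(i,j)/\tilde\delta_{ij})|$ over $\epsilon\in\{\rho_{kl}\}$.

If one of these quantities is undefined, the radius is chosen arbitrarily. The proofs show that this happens for only finitely many $n$.

**Theorem 4.** *Suppose that Assumption 1 holds, that $\Omega$ is convex, and that $\sigma=0$. For every sequence $z_1,z_2,\dots$ that is dense in $\Omega$,*

$$\Lambda_n(\hat\epsilon_n)\le(1+o(1))\inf_{\epsilon>0}\Lambda_n(\epsilon).$$

*In particular, this holds almost surely under independent sampling from any distribution with support $\Omega$.*

The distribution need not have a density. The theorem follows from Propositions 3 and 4, both stated under its hypotheses. We write $m=m(Z)$, which tends to zero. Constants may now depend on $u$ and $\Omega$, and $n$ is taken large, so that the convex hull of $Z$ contains a fixed ball.

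Both proofs use the expansion of a chord. For a unit-speed curve $\gamma$ of length $\delta$ whose endpoints are at distance $\rho$,

$$\rho^2=\delta^2-\frac12\int_0^\delta\!\!\int_0^\delta\|\gamma'(s)-\gamma'(s')\|^2\,ds\,ds' .$$

Apply this to the image of a segment, and put $q(z,\theta)=\|D^2u(z)(\theta,\theta)\|^2/24$. Since $D^2u$ is uniformly continuous and $\rho_{ij}\le\delta_{ij}\le\lambda\rho_{ij}$, we get

$$\Big|\delta_{ij}-\rho_{ij}-q\Big(z_i,\frac{z_j-z_i}{\delta_{ij}}\Big)\rho_{ij}^3\Big|\le\omega(\rho_{ij})\,\rho_{ij}^3.\tag{13}$$

Here $\omega$ is a bounded nondecreasing function with $\omega(0+)=0$, depending only on $u$ and $\Omega$.

**Proposition 3** (No radius does better than the squared defect). *If $u$ is not affine on $\Omega$, then $\inf_\epsilon\Lambda_n(\epsilon)\ge m^2/C$ for all large $n$.*

**Proof.** Let $\eta=\Lambda_n(\epsilon)$. We may assume that $\eta\le\eta_0$ for a small constant $\eta_0$. The graph distance between the ends of an edge $e$ is $\rho_e$, so $\delta_e\le e^\eta\rho_e$. Every shortest path from $i$ to $j$ thus satisfies

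$$\sum_e\delta_e\le e^{2\eta}\delta_{ij}.\tag{14}$$

Its vertices lie in an ellipsoid with foci $z_i,z_j$, and hence within $C\sqrt\eta$ of the line through these points. Its steps have length at most $2\epsilon$, so one vertex projects onto this line within $\epsilon$ of the midpoint. Therefore

$$m\le\epsilon+C\sqrt\eta .$$

It remains to show that $\epsilon\le C\sqrt\eta$.

Since $u$ is not affine, $q(x_0,\theta_0)>0$ for some interior point $x_0$ and unit vector $\theta_0$. By (13), there are $s,\alpha,c_0>0$ such that $B(x_0,2s)\subset\Omega$ and

$$\delta_{kl}-\rho_{kl}\ge c_0\delta_{kl}^3$$

for all pairs in this ball whose direction makes an angle at most $\alpha$ with $\theta_0$.

Take sample points $z_i,z_j$ close to $x_0-s\theta_0$ and $x_0+s\theta_0$. Among the shortest paths between them, choose one with the fewest edges. By (14) it stays in $B(x_0,2s)$. Any two consecutive edges have total length greater than $\epsilon$, since otherwise one edge could replace them.

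Call an edge long if $\delta_e\ge\min(\epsilon,s)/2$. Every edge of the path is long or adjacent to a long edge, so long edges carry at least a third of $\sum_e\delta_e$. If $\varphi_e$ is the angle between $e$ and $z_j-z_i$, then (14) gives

$$\sum_e\delta_e(1-\cos\varphi_e)\le(e^{2\eta}-1)\delta_{ij}.$$

Hence some long edge has $1-\cos\varphi_e\le3(e^{2\eta}-1)$. For small $\eta_0$ and large $n$, its direction is within $\alpha$ of $\theta_0$. For this edge,

$$\eta\ge\log(\delta_e/\rho_e)\ge c_0\min(\epsilon,s)^2/4 .$$

Taking $\eta_0<c_0s^2/4$, we obtain $\epsilon\le C\sqrt\eta$. $\square$

**Proposition 4** (The corrected distances do better). *As $n\to\infty$, $\max_{i\ne j}|\tilde\delta_{ij}/\delta_{ij}-1|=o(m^2)$.*

**Proof.** Apply an isometry to $Z$ so that $R=I$ and $v=0$ in Proposition 2. Then

$$Y_i=z_i+O(m^2),\qquad \|Y_i-Y_j\|=\delta_{ij}(1+O(m^2)),\qquad \theta_{ij}=\frac{z_j-z_i}{\delta_{ij}}+O(m^{3/2}).$$

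In particular $\hat m=m+O(m^2)$.

The convex hull of $Y$ contains a ball of radius $\sqrt{\hat m}$ whose center $x$ is within $C\sqrt m$ of $Y_i$. By Lemma 2, both $x$ and $x+\sqrt{\hat m}\,\theta_{ij}$ are within $Cm$ of points of $Y$. The minimum in step 1 is therefore $O(\sqrt m)$. Uniformly in $i,j$, the selected pair has $z_k=z_i+o(1)$, direction $\theta_{ij}+o(1)$, and $\rho_{kl}\sim\sqrt m$. By (13),

$$\frac{\|Y_k-Y_l\|-\rho_{kl}}{\rho_{kl}^3}=\frac{\delta_{kl}-\rho_{kl}}{\rho_{kl}^3}+O(m)=q(z_i,\theta_{ij})+o(1).$$

A second application of (13) gives

$$|\tilde\rho_{ij}-\delta_{ij}|\le\big(o(1)+\omega(\rho_{ij})\big)\rho_{ij}^3 .$$

Also $\langle\theta_{ij},z_j-z_i\rangle=\delta_{ij}(1+O(m^3))$. Hence $w_i=z_i$ satisfies (12) with

$$\tau_0=Cm^3+\sup_{\rho>0}\frac{(o(1)+\omega(\rho))\,\rho^2}{1+(\rho/\hat m)^3}.$$

The fraction is $o(1)\hat m^2$ for $\rho\le\sqrt m$, and at most $C\hat m^3/\sqrt m$ for $\rho>\sqrt m$. Thus $\tau_0=o(m^2)$.

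Let $(w_i)$ be the minimizer and put $V_i=w_i-z_i$. Subtracting the two instances of (12) gives

$$|\langle\theta_{ij},V_j-V_i\rangle|\le C\tau_0\|Y_i-Y_j\|\big(1+(\|Y_i-Y_j\|/\hat m)^3\big).\tag{15}$$

By Lemma 1 below, the last factor may be dropped. It follows that $\tilde\delta_{ij}=\delta_{ij}(1+O(m^3+\tau_0))$. $\square$

The remaining step is a discrete form of the segment argument for inequalities of Korn type.

**Lemma 1.** *For the configuration $Y$ above, (15) implies that $|\langle\theta_{ij},V_j-V_i\rangle|\le C\tau_0\|Y_i-Y_j\|$ for all $i\ne j$.*

**Proof.** By Lemma 3, there is a frame $Y_{p_0},\dots,Y_{p_d}$ within $C_0m$ of $Y_i$ whose matrix satisfies $\|M^{-1}\|\le C/m$. Let $\mathcal N_i$ be the set of indices $k$ with $\|Y_k-Y_i\|\le(C_0+10d)m$. Put

$$\beta(k,l)=\langle Y_k-Y_{p_0},V_l-V_{p_0}\rangle .$$

By (15) and polarization, $\beta(k,l)+\beta(l,k)=O(\tau_0m^2)$ for $k,l\in\mathcal N_i$.

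Define the linear map $A$ by $A(Y_{p_k}-Y_{p_0})=V_{p_k}-V_{p_0}$. Taking both indices in the frame gives $A+A^T=O(\tau_0)$. Taking one index in the frame gives

$$V_k-V_{p_0}=-A^T(Y_k-Y_{p_0})+O(\tau_0m),\qquad k\in\mathcal N_i .$$

So there is an affine map $g_i$ with antisymmetric linear part such that $\|V_k-g_i(Y_k)\|\le C\tau_0m$ for $k\in\mathcal N_i$.

The claim is immediate from (15) if $\|Y_i-Y_j\|\le\hat m$. Otherwise take points $x_k$ on the segment and indices $i_k$, for $0\le k\le L$, as in Step 2 of Proposition 2, with $r=\hat m$. The maps $g_{i_k}$ and $g_{i_{k+1}}$ differ by $O(\tau_0m)$ on the frame at $i_k$, and hence also at $x_{k+1}$. By antisymmetry,

$$\langle\theta_{ij},g_{i_k}(x_{k+1})-g_{i_k}(x_k)\rangle=0 .$$

Summing over $k$ gives $|\langle\theta_{ij},V_j-V_i\rangle|\le CL\tau_0m\le C\tau_0\|Y_i-Y_j\|$. $\square$

**Proof of Theorem 4.** If $u$ is affine on $\Omega$, the complete graph is selected and its distortion is zero.

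Otherwise $u(\Omega)$ lies in no $d$-dimensional affine subspace, since $D^2u$ would then be both tangent and normal, and hence zero. By density, steps 1–3 are used for all large $n$. The triangle inequality and Proposition 4 give

$$\Lambda_n(\hat\epsilon_n)\le\inf_\epsilon\Lambda_n(\epsilon)+2\max_{i\ne j}\Big|\log\frac{\tilde\delta_{ij}}{\delta_{ij}}\Big|=\inf_\epsilon\Lambda_n(\epsilon)+o(m^2).$$

Proposition 3 shows that the last term is negligible relative to the infimum. Finally, an independent sample is almost surely dense in the support of its distribution. $\square$

**Remark 2.** The two propositions prove more than the theorem. For every nonaffine $u$ and every dense sequence, the distortion of the untuned estimate $\tilde\delta$ is of smaller order than that of ISOMAP with its best radius.

## 5. Conclusions

For $C^2$ isometric images of convex bodies of known dimension, the worst-case optimal accuracy can be reached by convex programming without choosing a neighborhood size. The convexity of the output, combined with local fit and nondegeneracy, bounds its error. This gives adaptation to an unknown noise level, at the cost of a logarithmic factor in the noise term. For noiseless data, the radius of ISOMAP can be chosen asymptotically optimally for every distribution with full support. Once nonconvex domains are admitted, even universal consistency of geodesic distances is impossible.

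Our optimality statement for coordinates concerns the worst case over designs and bounded perturbations. The factor $1+o(1)$ is proved for the distortion of graph distances and for noiseless data; for the final output of ISOMAP we have only the additive bound at the start of Section 4. The programs have polynomial size, but we have not studied their numerical performance.

## Appendix

### Two lemmas on nearly convex configurations

The first proof uses the halving argument familiar from the study of approximately convex functions.

**Lemma 2.** *Every point of the convex hull of a finite configuration $W\subset\mathbb R^d$ is within $2d\,m(W)$ of $W$.*

**Proof.** Let $h$ be the largest distance to $W$ from a point on a segment with endpoints in $W$. Suppose that it is attained at $x\in[w_i,w_j]$, with $w_i$ the nearer endpoint. Then $2x-w_i$ lies on the same segment, so it is within $h$ of some $w_k$. Thus $x$ is within $h/2$ of $(w_i+w_k)/2$. This gives $h\le h/2+m(W)$, that is, $h\le2m(W)$.

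By induction, a convex combination of $k+1$ points of $W$ is within $kh$ of $W$. Carathéodory's theorem completes the proof. $\square$

**Lemma 3.** *Let $b\ge1$, and suppose that the convex hull $K$ of $W$ has diameter at most $b$ and contains a ball of radius $1/b$. Let $x\in K$ and $8d^{3/2}b\,m(W)\le s\le1$. Then there are $w_{p_0},\dots,w_{p_d}$ within $3bs$ of $x$ such that the matrix $M$ with columns $w_{p_k}-w_{p_0}$ satisfies $\|M^{-1}\|\le2b/s$.*

**Proof.** Let $o$ be the center of the ball, and put $y=x+s(o-x)$. By convexity, $K$ contains the ball of radius $s/b$ around $y$. Use Lemma 2 to choose $w_{p_0}$ within $2d\,m(W)$ of $y$, and $w_{p_k}$ within $2d\,m(W)$ of $y+(s/b)e_k$, where $e_1,\dots,e_d$ is the standard basis. These points are within $3bs$ of $x$, and

$$\|M-(s/b)I\|\le4d^{3/2}m(W)\le s/(2b).\qquad\square$$
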